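# MATRIX ROUNDING FOR EVERY UNIMODULAR FAMILY IN NEAR-LINEAR TIME AFTER PREPROCESSING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider rounding a $[0,1]$-matrix with $n$ entries to a binary matrix of minimum $L_p$ discrepancy over a family of $m$ regions. Asano, Katoh, Obokata, and Tokuyama gave a roughly quadratic algorithm for unions of two laminar families. We treat every family whose incidence matrix is totally unimodular. After polynomial-time preprocessing of the family alone, an exactly optimal rounding of any matrix whose entries are multiples of $1/Q$ is found in expected time $(n+m)\,(p\log((n+m)Q))^{O(1)}$. This can be far less than the size of the incidence matrix. The bound combines Wice's recent minimum-cost flow algorithm with our main technical result: given a Seymour decomposition, separable convex integer programming over a totally unimodular system reduces deterministically to minimum-cost flow with only polylogarithmic overhead.

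**Key words.** digital halftoning, discrepancy, matrix rounding, network flow, regular matroid, totally unimodular

**AMS subject classifications.** 05B35, 68W40, 90C10, 90C27

## 1. Introduction.

When the entries of a table are rounded one at a time, their errors can accumulate in the sums that matter to the user. A better rounding coordinates the choices so that the sums over prescribed regions change little. The cost of finding the best rounding depends on how these regions overlap. This paper concerns the overlap patterns that give totally unimodular constraints.

### 1.1. Rounding problem and discrepancy measure.

Let $A$ be a $[0,1]$-matrix whose index set $G$ consists of $n$ *pixels*, and let $\mathcal F$ be a family of $m$ subsets of $G$, called *regions*. Write $A(R)$ for the sum of the entries in $R$. The *matrix rounding problem* asks for a binary matrix $B$ minimizing

$$Dist_p^{\mathcal F}(A,B)=\Big[\sum_{R\in\mathcal F}|A(R)-B(R)|^p\Big]^{1/p}.$$

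Here $p$ is a positive integer or $\infty$; in the latter case the measure is the largest error of a region.

The family is *unimodular* if its $m\times n$ incidence matrix $\mathcal C$ is totally unimodular. It is *laminar* if any two regions are disjoint or nested, and *2-laminar* if it is a union of two laminar families. Every 2-laminar family is unimodular, but the converse fails.

### 1.2. Motivation.

In digital halftoning, $A$ is a gray image and $B$ is its printed version. The family expresses a quality criterion, so it is chosen once and used for many images. The entries of $A$ are multiples of $1/Q$, where $Q$ is determined by the number of gray levels. It is therefore natural to preprocess $\mathcal F$ and ask for the time needed per image.

### 1.3. Known results.

Our starting point is the following theorem.

THEOREM 1.1 (Asano, Katoh, Obokata, and Tokuyama [4, Theorems 4.1 and 4.2]). *For a 2-laminar family, an optimal rounding can be found in $O(n^2\log^2 n)$ time if $p=1$, and in $O(n^2\log^3 n)$ time if $2\le p<\infty$.*

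Its proof is a reduction to minimum-cost flow, for which much faster algorithms have been found, beginning with Chen et al. [9].

THEOREM 1.2. *Consider a minimum-cost flow problem with at most $k$ vertices and arcs and $\beta$-bit integer data. An integral optimal flow and integral optimal vertex prices can be found, or infeasibility detected,*

(a) *in expected time $k(\beta+\log k)^{O(1)}$* (Wice [25, Theorem 2.1], a preprint);

(b) *deterministically in time $k^{1+o(1)}\beta^{O(1)}$* (van den Brand et al. [7]).

For (b), prices can be taken to be distances in the residual network. They are read off the support of a second optimal flow, which sends one unit from a new source to every vertex.

With standard scaling for convex costs, Theorem 1.2 already gives near-linear time for 2-laminar families and rational input. We do not claim that case as new. A general unimodular family, however, gives neither a flow problem nor the dual of one. Polynomial algorithms for it follow from [16, 17]; see also [18]. The best published bounds we know come from general linear programming, and are roughly $mn+n^{2.5}$ [8] or $(n+m)^{2.38}$ [10]. Seymour's decomposition theorem [21] has been used to obtain polynomial algorithms for related problems, notably in [3, 22].

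Fast roundings that meet an error bound without being optimal are studied in [12, 13]. For arbitrary families the optimization problem is NP-hard [5].

### 1.4. Our results.

We replace "2-laminar" in Theorem 1.1 by "unimodular" and obtain near-linear time per image (Theorem 4.1). The family must be preprocessed once, in polynomial time, and the entries must be multiples of $1/Q$. The time is measured in $n+m$, although $\mathcal C$ may have $\Theta(nm)$ nonzero entries.

The result follows from a reduction to minimum-cost flow with polylogarithmic overhead (Theorem 4.2). The reduction accepts any separable convex objective and does not depend on which flow algorithm is used. Section 6 extends the rounding algorithm to a class of nonunimodular families.

Seymour's theorem splits the problem into a tree of network problems, and the tree can be processed in logarithmically many levels. The difficulty is that even a constant factor lost per level, in time or accuracy, becomes polynomial overall. We summarize each subtree by a table of polylogarithmic size that loses only a factor $1+O(1/\log(n+m))$ per level. Each table entry is split into parts that can be scaled independently. This allows a network with arbitrarily many attached tables to be optimized by ordinary flow computations, without revisiting the subtrees.

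## 2. Mathematical programming formulation.

### 2.1. Separable convex programs over regular spaces.

A subspace $V\subseteq\mathbb R^E$ is *regular* if every nonzero vector of minimal support is a multiple of a $\{0,\pm1\}$-vector. These $\{0,\pm1\}$-vectors are its *circuits*. Equivalently, $V$ is the kernel of a totally unimodular matrix. A vector $g$ *conforms* to $x$ if $g_ex_e>0$ whenever $g_e\ne0$. We write $\chi_T$ for the indicator vector of $T$.

We use the following classical facts about a regular space $V$ [20, 23, 24].

- **(R1)** Every integral $x\in V$ is a sum of circuits conforming to $x$, with repetitions allowed.
- **(R2)** The intersection of $V$ with a box with integral bounds is an integral polytope.
- **(R3)** The integral vectors of $V$, reduced modulo 2, form the cycle space of a binary matroid $M(V)$. Such matroids are called *regular*. By Camion's theorem, $M(V)$ determines $V$ up to negating coordinates. A space for a given regular matroid, and the signs relating two such spaces, are computable in polynomial time.

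The family $\mathcal F$ is unimodular exactly when $V(\mathcal F)=\{(x,\mathcal Cx):x\in\mathbb R^G\}$ is regular. We therefore study the problem

$$\text{(P)}:\quad\text{minimize } f(x)=\sum_{e\in E}f_e(x_e)\quad\text{subject to } x\in V\cap\mathbb Z^E,\quad l\le x\le u.$$

The bounds are integers in $[-U,U]$. Each $f_e$ is a convex function from $[l_e,u_e]\cap\mathbb Z$ to $\{0,\dots,W\}$, where $U,W\ge1$.

### 2.2. Basic spaces and network flows.

Four operations preserve regularity:

- negating a coordinate;
- *deleting* an element, which fixes its coordinate at zero and drops it;
- adding a *loop*, which is an unconstrained coordinate;
- adding a *copy* $e'$ of $e$, so that $x_e+x_{e'}$ takes the role of $x_e$.

A space is *basic* if it is of one of three kinds: the circulations of a digraph; the tensions (potential differences) of a digraph; or a space obtained by the above operations from a regular space with at most ten elements. Basic spaces are always given by such a description. Each kind is closed under the four operations. For tensions, deletion contracts an arc, a loop is a pendant arc, and copying subdivides an arc.

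A *box program* minimizes a linear function over the intersection of a basic space and a box with integral bounds.

LEMMA 2.1. *For a box program with $k$ elements and $\beta$-bit integer data, an integral optimum can be found, or infeasibility detected, in $k(\beta+\log k)^{O(1)}$ time and at most one flow computation of size $O(k)$ with $O(\beta+\log k)$-bit data.*

*Proof.* For circulations this is immediate. For tensions we have difference constraints on potentials, and the dual is a feasible uncapacitated flow problem [1]. Give its arcs a capacity exceeding the total supply. If the difference constraints are feasible, some optimal flow saturates no arc, so the optimal prices solve the box program. Otherwise the prices violate a constraint, which we detect.

For the third kind, set the loops separately. Sort the copies of each element by cost, after undoing negations. The least cost of a given total over these copies is a convex function, which can be evaluated from prefix sums. At most ten variables remain, and the algorithm of [16] takes time polynomial in the bit length. □

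## 3. Decompositions of unimodular families.

### 3.1. Decompositions and units.

A *decomposition* is a tree whose nodes $v$ carry basic spaces $V_v\subseteq\mathbb R^{E_v}$, subject to two conditions. Nonadjacent nodes have disjoint ground sets. For adjacent nodes $v,v'$, the *link* $T=E_v\cap E_{v'}$ has three elements, and $\chi_T$ belongs to both spaces. Thus distinct links are disjoint.

Elements in no link are *private*, and $E$ denotes their set. A vector on $\bigcup_vE_v$ is *consistent* if its restriction to each $E_v$ lies in $V_v$. In particular, $\chi_T$ is consistent for every link $T$. The space *represented* by the decomposition consists of the restrictions of consistent vectors to $E$. The *size* of the decomposition is $N=\sum_v|E_v|$.

A *unit* is a consistent $\{0,\pm1\}$-vector with at most one nonzero entry in each link. The zero vector is a unit. The next lemma is a signed form of the usual description of circuits in matroid sums [21].

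LEMMA 3.1. *The represented space $V$ is regular. Every integral $x\in V$ is a sum of restrictions of units to $E$, each conforming to $x$.*

*Proof.* First suppose that $x$ extends to an integral consistent vector, also denoted by $x$. Add integer multiples of the vectors $\chi_T$ so that the median entry of each link is zero. Decompose every $x|_{E_v}$ by (R1).

No resulting circuit $g$ has two nonzero entries in a link $T$. Otherwise $g|_T=(1,-1,0)$ in some order, and $g+\chi_T$ equals $(2,0,1)$ on $T$. In a decomposition of $g+\chi_T$ by (R1), two circuits use the first element of $T$, and only one uses the third. One of them therefore equals $(1,0,0)$ on $T$. Its support is properly contained in that of $g$, a contradiction.

For a link element $t$, each side has exactly $|x_t|$ circuits using $t$, all with the same sign. Pair them across the link. Every circuit has at most one partner across each link, so a path in the pairing graph projects to a path in the tree. Hence a component of the pairing graph contains at most one circuit per node. These circuits, completed by zeros, form a unit. The units so obtained give the required sum.

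Since $V$ is a rational subspace, every vector of minimal support has a nonzero multiple with an integral consistent extension. By the above, it is proportional to the restriction of a unit. Thus $V$ is regular and each of its circuits is the restriction of a unit. Now (R1) proves the assertion for every integral $x\in V$. □

LEMMA 3.2. *Suppose that integral vectors $w^v\in V_v$ agree modulo 2 on the links and have at most one odd entry per link. Then a unit congruent to all the $w^v$ modulo 2 can be found with one box program per node.*

*Proof.* By (R2), there is an integral $z^v\in V_v$ between $\lfloor w^v/2\rfloor$ and $\lceil w^v/2\rceil$. The vector $g^v=w^v-2z^v$ is $\pm1$ at the odd entries of $w^v$ and zero elsewhere. Traverse the tree from a root, negating $g^v$ whenever it disagrees with its parent on their link. □

The condition of at most one odd entry can always be arranged by adding $\chi_T$ on both sides of a link.

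### 3.2. Existence of a decomposition.

Let binary matroids $M_1,M_2$ have a common set $Y$ that is empty, a single nonloop of both, or a three-element circuit of both. Their *sum* has as its cycles the sets $X_1\triangle X_2$, where $X_i$ is a cycle of $M_i$ and $X_1\cap Y=X_2\cap Y$.

THEOREM 3.3 (Seymour [21]; for algorithms see [20, 23]). *A regular matroid with more than ten elements is graphic, cographic, or a sum of two regular matroids with fewer elements. A corresponding graph or sum can be found in polynomial time.*

To obtain a tree, we move elements between summands as Dinitz and Kortsarz do [11].

PROPOSITION 3.4. *Given a totally unimodular matrix with kernel $V\subseteq\mathbb R^E$, a decomposition of size $O(|E|)$ representing $V$ can be found in polynomial time.*

*Proof.* We first work over $GF(2)$, with regular matroids as pieces and with each link a cycle of both its pieces. Start with the single piece $M(V)$. Let $\sigma(M)$ be the number of parallel classes of nonloops of $M$.

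Suppose that a piece $M$ has $\sigma(M)>10$ and is neither graphic nor cographic. Apply Theorem 3.3 to its simplification, and put the loops and parallel elements back into the summands. Then $\sigma(M_i)<\sigma(M)$ and $\sigma(M_1)+\sigma(M_2)\le\sigma(M)+6$. If $Y$ is empty, add three common loops. If $|Y|=1$, add a common parallel element and a common loop. The sum is unchanged. Now $Y$ is a three-element cycle, and the same subsets of $Y$ are cycles on both sides.

Consider an old link $T$ of $M$. If $T$ lies in one summand, it is a cycle there, by the last observation. Otherwise, say, one element $t$ of $T$ lies in $M_2$ and the other two lie in $M_1$. For some $Y'\subseteq Y$, the sets $\{t\}\cup Y'$ and $(T\setminus\{t\})\cup Y'$ are cycles of $M_2$ and $M_1$, respectively. Adding $Y$ to both if necessary, assume $|Y'|\le1$.

Delete $t$ from $M_2$ and add it to $M_1$, as a loop if $Y'$ is empty and parallel to $Y'$ otherwise. Now $T$ is a cycle of $M_1$. The sum is unchanged, because adding $\{t\}\cup Y'$ to both $X_1$ and $X_2$ moves $t$ from one to the other. After treating all old links, replace $M$ by the two pieces, joined by $Y$.

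These steps do not increase $\sum\max\{1,\sigma(M)-6\}$, summed over the pieces. The process therefore ends with at most $|E|$ pieces, of total size $O(|E|)$.

Choose a basic space for each final piece. Each of its links $T$ is a disjoint union of circuits, so after negating coordinates the space contains $\chi_T$. We obtain a decomposition of a regular space $V'$. By Lemma 3.1, every cycle of $M(V')$ is a cycle of $M(V)$. Lemma 3.2 gives the converse. By (R3), negating private coordinates turns $V'$ into $V$. □

### 3.3. A hierarchy of clusters.

A *cluster* is a connected set of nodes with at most two links leaving it, called its *boundary links*. We assemble clusters in two ways, much as in top trees [2].

- A *star* consists of a node, its *center*, and zero or more child clusters. Each child has a single boundary link, which leads to the center.
- A *join* is the union of two adjacent disjoint child clusters.

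LEMMA 3.5. *In $O(N\log N)$ time, the whole tree can be assembled by a hierarchy of height $O(\log N)$ with at most $2N$ clusters, in which each node is the center of exactly one star.*

*Proof.* Consider a cluster $K$. If it has at most one boundary link, let $v$ be a centroid of $K$. Otherwise let $v$ be the node nearest to a centroid on the path between the two boundary links.

Every component of $K-v$ is a cluster, and at most two components have two boundary links. Form a star from $v$ and the components with one boundary link. Then join the remaining components to it one at a time. No set formed in this way has more boundary links than $K$. Treat all components recursively.

A component with more than $|K|/2$ nodes contains the centroid. It has one boundary link, so it is halved in the next step. This bounds the height and the time. There is one star per node and at most one join per link. □

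## 4. Algorithms for computing the optimal rounding.

We can now state the main theorem.

THEOREM 4.1. *Let $\mathcal F$ be a unimodular family of $m$ regions on $n$ pixels. After deterministic polynomial-time preprocessing of $\mathcal F$, which stores $O(n+m)$ words, the following holds. Given a $[0,1]$-matrix $A$ whose entries are multiples of $1/Q$ and a positive integer $p$, a binary matrix minimizing $Dist_p^{\mathcal F}(A,B)$ is computed in expected time*

$$(n+m)\,\big(p\log((n+m)Q)\big)^{O(1)}.$$

*For $p=\infty$ the same bound holds without the factor $p$. Both bounds hold deterministically if the leading factor is replaced by $(n+m)^{1+o(1)}$.*

For an instance of (P) with a decomposition of size $N$, put $\beta=\lceil\log_2(2NUW)\rceil$. We assume that each $f_e$ can be evaluated in $\beta^{O(1)}$ time. The notation $\tilde O$ hides a factor $\beta^{O(1)}$, and a rational number is *short* if it has $\tilde O(1)$ bits. A computation is *cheap* if it is deterministic and takes $\tilde O(N)$ time, apart from minimum-cost flow computations of total size $\tilde O(N)$ with short integer data.

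THEOREM 4.2. *Given a decomposition of $V$, a cheap computation solves* (P) *or shows that it is infeasible.*

*Proof of Theorem 4.1.* The preprocessing applies Proposition 3.4 to $V(\mathcal F)$. Given $A$, first solve (P) with zero objective, the pixel coordinates fixed to the entries of $QA$, and the region coordinates in $[0,nQ]$. This yields all the numbers $QA(R)$ without reading $\mathcal C$.

Next give each pixel the bounds $[0,1]$ and zero cost. Give each region the bounds $[0,n]$ and the cost $f_R(t)=|Qt-QA(R)|^p$. An optimum of (P) is an optimal rounding, and we may take $W=(nQ)^p$. For $p=\infty$, use binary search on an integer $\tau\in[0,nQ]$, expressing $|Qt-QA(R)|\le\tau$ by integral bounds on $t$. Theorem 4.2 and the two parts of Theorem 1.2 give the stated times. □

We derive Theorem 4.2 from the following approximation result, which is proved in section 5.

PROPOSITION 4.3. *Suppose that the private elements have integer costs $c_e$ and capacities $u_e\in\{1,2,4,\dots\}$, all with $O(\beta)$ bits. Let*

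$$\mathrm{opt}=\min\{c\cdot x:x\in V,\ 0\le x\le u\}\le0.$$

*A cheap computation finds a consistent vector $y$ with short entries such that $0\le y\le u$ on $E$ and $c\cdot y\le\mathrm{opt}/3$.*

Costs are always summed over private elements only.

### 4.1. Returning to an integral vector.

We prepare (P) in two steps. First root the tree. For every link element $t$, add a private copy $t'$ in the child node, with $l_{t'}=u_{t'}=0$ and zero cost. This gives an equivalent problem of at most twice the size. We keep the names $V$, $E$, and $N$.

Second, extend each $f_e$ to $\mathbb R$. Interpolate linearly between integers, and let the function increase at rate $\Lambda=NW+1$ away from $[l_e,u_e]$. The extension is convex, nonnegative, and $\Lambda$-Lipschitz. An integral vector obeys the bounds if and only if its cost is less than $\Lambda$. It thus suffices to minimize $f$ over $V\cap\mathbb Z^E$.

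The next lemma uses the digit-by-digit rounding of Beck and Spencer [6]; see also [13].

LEMMA 4.4. *Given a consistent $y$ with short entries, a cheap computation finds an integral consistent $x$ with $f(x)\le f(y)+1/12$.*

*Proof.* Choose $k=O(\beta)$ with $2^{1-k}N\Lambda\le1/12$. At each node, find an integral $w^v\in V_v$ between $\lfloor2^ky\rfloor$ and $\lceil2^ky\rceil$. A parent and its child differ by at most one at a link element $t$. Remove any difference by adding $\pm(\chi_t-\chi_{t'})$ to the child's vector. We obtain an integral consistent $w$ such that $w/2^k$ is within $2^{1-k}$ of $y$ on every private element. Thus $f(w/2^k)\le f(y)+1/12$.

While $k\ge1$, add vectors $\chi_T$ so that each link has at most one odd entry. Find a unit $g\equiv w\pmod2$ by Lemma 3.2. No integer lies strictly between the two numbers $(w_e\pm g_e)/2^k$, so $f_e$ is linear between them. Consequently, one choice of sign satisfies $f((w\pm g)/2^k)\le f(w/2^k)$. Replace $w$ by the corresponding $(w\pm g)/2$, and decrease $k$ by one. At $k=0$, output $w$. □

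### 4.2. From approximation to the exact optimum.

*Proof of Theorem 4.2.* We have $f(0)\le N(W+\Lambda U)$, and $f(x)\le f(0)$ implies $|x_e|\le U+f(0)$ for all $e\in E$. Choose $r=O(\beta)$ with $2^r\ge2(U+f(0))$. We maintain an integral consistent $x$ with $f(x)\le f(0)$, starting at zero. Let $x^*$ be an optimum, and put $\Delta=f(x)-f(x^*)$.

Set $\phi_e(t)=f_e(x_e+t)-f_e(x_e)$. Let $\psi_e\ge\phi_e$ be its linear interpolation at $0,\pm1,\pm2,\pm4,\dots,\pm2^r$. For an integer $t\in[1,2^r]$, let $\tau$ be the largest power of two not exceeding $t$. Since $t/2<\tau\le t$, convexity gives

$$\psi_e(t/2)\le\frac{t}{2\tau}\,\phi_e(\tau)\le\frac12\phi_e(t).$$

The same conclusion holds for negative integers $t$ and for $t=0$. Hence $\sum_e\psi_e((x_e^*-x_e)/2)\le-\Delta/2$.

Replace $e$ by one copy for each interpolation interval, negated for intervals to the left of zero. The capacity of a copy is the length of its interval. Its cost is the change in $\psi_e$ per unit of movement away from zero. By convexity, $\psi_e(t)$ is the least cost of distributing $t$ among these copies.

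After multiplying the costs by $2^r$, we may apply Proposition 4.3 to this decomposition, which has size $O(N\beta)$. Merging the copies gives a consistent $y$ with $f(x+y)\le f(x)-\Delta/6$. Apply Lemma 4.4 to $x+y$.

The new gap is an integer at most $5\Delta/6+1/12$, and hence at most $11\Delta/12$. After $O(\beta)$ rounds it is zero. Each round adds short numbers to the link entries, so they remain short. □

## 5. An approximation algorithm for linear costs.

We prove Proposition 4.3. By (R2), $\mathrm{opt}$ is attained at an integral point. Multiply $c$ by $600N$, so that either $\mathrm{opt}=0$ or $\mathrm{opt}\le-600N$.

Build the hierarchy of Lemma 3.5, and let $h$ be its height, with childless stars at height one. Let $\varepsilon$ be the largest power of two not exceeding $1/(4h)$. For a cluster $K$, put

$$\kappa_K=(1+2\varepsilon)^{\mathrm{height}(K)}\le2,\qquad \eta_K=50\,\kappa_K\,\nu_K,$$

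where $\nu_K$ counts $K$ and its descendants in the hierarchy. If $K$ has children $K_i$, then

$$50+(1+\varepsilon)\sum_i\eta_{K_i}\le\eta_K\le200N. \tag{5.1}$$

### 5.1. Packings and tables.

Consistent vectors and units of a cluster $K$ are defined as before, on $\bigcup_{v\in K}E_v$. The condition on units applies to boundary links as well. Let $\partial K$ be the union of the boundary links.

The *type* of a unit is its restriction to $\partial K$. It belongs to the set $D_K$ of $\{0,\pm1\}$-vectors on $\partial K$ with at most one nonzero entry per link. Thus $|D_K|\le49$.

Let $Z$ be the least power of two with $Z\ge\sum_eu_e$. A *packing* of $K$ is a multiset of at most $Z$ units that are nonnegative on private elements and whose sum is at most $u$ there. Its *cost* is the cost of this sum. Its *profile* $\alpha\in\mathbb Z^{D_K}$ counts the units of each type. Restricting all units of a packing to a child cluster gives a packing of that child.

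Let $S$ consist of the numbers $i2^j\le Z$ with integers $0\le i\le2/\varepsilon$ and $j\ge0$. Then $|S|=\tilde O(1)$ and $0,Z\in S$. For every integer $a\in[1,Z]$, truncating its binary expansion gives $a^-\in S$ with $a^-\le a\le(1+\varepsilon)a^-$.

A *table* for $K$ consists of a set $I_K\subseteq S^{D_K}$ and, for each $s\in I_K$ and $d\in D_K$, a consistent vector $y_{s,d}$ of $K$ and an integer $\gamma_{s,d}$. We require the following.

- **(T1)** The vector $y_{s,d}$ equals $s_d\,d$ on $\partial K$, is nonnegative on private elements, and has cost at most $\gamma_{s,d}$.
- **(T2)** For each $s$, we have $\sum_dy_{s,d}\le\kappa_Ku$ on private elements.
- **(T3)** If $K$ has a packing of cost $g$ with profile $s\in S^{D_K}$, then $s\in I_K$ and $\sum_d\gamma_{s,d}\le g+\eta_K$.

The vectors are stored implicitly. A parent reads only $I_K$ and the numbers $\gamma_{s,d}$, of which there are $\tilde O(1)$. The next lemma shows that these suffice for all profiles.

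LEMMA 5.1. *Suppose that $K$ has a table and a packing of cost $g$ with an arbitrary profile $\alpha$. Then there are $\lambda_s\ge0$, $s\in I_K$, such that*

$$\sum_s\lambda_s=1+\varepsilon,\qquad\sum_s\lambda_ss=\alpha,\qquad\sum_s\lambda_s\sum_d\gamma_{s,d}\le g+(1+\varepsilon)\eta_K.$$

*Proof.* Consider each type $d$ with $\alpha_d>0$. With probability $\alpha_d/((1+\varepsilon)\alpha_d^-)$, keep $\alpha_d^-$ of its units, chosen uniformly. Otherwise keep none.

The result is always a packing with profile in $S^{D_K}$. Every unit survives with probability exactly $1/(1+\varepsilon)$. The expected profile is therefore $\alpha/(1+\varepsilon)$, and the expected cost is $g/(1+\varepsilon)$. Let $\lambda_s$ be $1+\varepsilon$ times the probability of profile $s$, and take expectations in (T3). □

### 5.2. A linear program for a table entry.

Suppose that the children $K_i$ of $K$ have tables, with entries $y^i_{s,d}$ and $\gamma^i_{s,d}$. For each $\alpha\in S^{D_K}$ we define a linear program $\mathrm{LP}(K,\alpha)$.

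Its variables are $\lambda_{i,s}$ and $\xi^j_{i,s,d}$, for $j\in D_K$, $s\in I_{K_i}$, and $d\in D_{K_i}$. If $K$ is a star with center $v$, there are also vectors $w^j\in V_v$. For a join, omit every term involving $w^j$.

For each $j$, we assemble a vector $y^j$ from the part $w^j$ at the center and the parts $\sum_{s,d}\xi^j_{i,s,d}\,y^i_{s,d}$ on the children. By (T1), the part on $K_i$ has the explicit boundary value

$$\sum_{s,d}\xi^j_{i,s,d}\,s_d\,d. \tag{5.2}$$

The constraints are as follows.

- **(L1)** For each $j$, the parts agree on their common links, and $y^j$ equals $\alpha_j\,j$ on $\partial K$.
- **(L2)** All $\xi$ and $\lambda$ lie in $[0,2]$, and $0\le w^j_e\le u_e$ for private $e\in E_v$.
- **(L3)** For all $i,s,d$ and all private $e\in E_v$,

$$\sum_j\xi^j_{i,s,d}\le\lambda_{i,s},\qquad\sum_{s'}\lambda_{i,s'}\le1+\varepsilon,\qquad\sum_jw^j_e/u_e\le1.$$

The objective is to minimize $\sum_j\Gamma^j$, where

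$$\Gamma^j=c\cdot w^j+\sum_{i,s,d}\xi^j_{i,s,d}\,\gamma^i_{s,d}.$$

LEMMA 5.2. *If $K$ has a packing with profile $\alpha$ and cost $g$, then $\mathrm{LP}(K,\alpha)$ has a feasible solution of value at most $g+(1+\varepsilon)\sum_i\eta_{K_i}$.*

*Proof.* Let $w^j$ be the sum of the units of type $j$, restricted to the center. Let $a^j_{i,d}$ count the units having type $j$ in $K$ and type $d$ in $K_i$, and put $a_{i,d}=\sum_ja^j_{i,d}$. Choose $\pi^j_{i,d}\ge0$ with

$$\sum_j\pi^j_{i,d}=1,\qquad \pi^j_{i,d}\,a_{i,d}=a^j_{i,d}.$$

Obtain $\lambda_{i,s}$ from Lemma 5.1, applied to the restriction of the packing to $K_i$. Set $\xi^j_{i,s,d}=\pi^j_{i,d}\lambda_{i,s}$.

Then (5.2) equals $\sum_da^j_{i,d}\,d$, which is the sum of the units of type $j$ on $\partial K_i$. This proves (L1), and (L2) and (L3) are immediate. The private elements of $K$ are partitioned among the center and the children. Adding the cost bounds of Lemma 5.1 to the cost at the center completes the proof. □

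Put $\delta=\varepsilon/(1+|S|^{49})$. Call a solution *acceptable* if it satisfies (L1) and (L2) exactly and each inequality of (L3) up to an additive $\delta$. Section 5.3 gives a procedure that returns an acceptable solution or nothing. Whenever the program is feasible, it returns one whose value is at most the optimum plus one.

If a solution is returned, we put $\alpha$ in $I_K$ and set $y_{\alpha,j}=y^j$ and $\gamma_{\alpha,j}=\lceil\Gamma^j\rceil$.

LEMMA 5.3. *This construction gives a table for every cluster, and all numbers $\gamma$ have $O(\beta)$ bits.*

*Proof.* Use induction on the height. Property (T1) follows from (L1), (L2), and (T1) for the children. On private elements of $K_i$,

$$\sum_jy^j\le\sum_s(\lambda_{i,s}+\delta)\,\kappa_{K_i}u\le\big(1+\varepsilon+\delta+|I_{K_i}|\delta\big)\kappa_{K_i}u\le\kappa_Ku.$$

On private elements of the center, the sum is at most $(1+\delta)u$. This proves (T2).

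Solving the program loses at most one in cost, and the ceilings lose at most 49. Thus Lemma 5.2 and (5.1) give (T3).

Finally, the calculation used for (T2) gives

$$\sum_j|\gamma_{\alpha,j}|\le49+(1+2\varepsilon)\Big(\sum_{e\in E_v\cap E}|c_e|u_e+\sum_i\max_s\sum_d|\gamma^i_{s,d}|\Big).$$

By induction this is at most $\kappa_K(49\nu_K+\sum_e|c_e|u_e)$, where $e$ ranges over the private elements of $K$. □

### 5.3. Solving the linear programs.

For a join, the program has $\tilde O(1)$ variables and constraints, with $O(\beta)$-bit coefficients. A polynomial-time linear programming algorithm solves it exactly in $\tilde O(1)$ time.

For a star, we move (L3) into a penalty, following the approach of Plotkin, Shmoys, and Tardos [19]. We then apply the Frank–Wolfe iteration [14]. The following version uses only rational arithmetic.

LEMMA 5.4. *Let $P$ be a polytope on which $|c\cdot z|\le H$, where $H\ge2$. Let $L_1,\dots,L_k$ be affine functions with values in $[1/2,3/2]$ on $P$, and let $0<\zeta\le1$. Suppose that $z^*\in P$ satisfies $L_i(z^*)\le1$ for all $i$. Starting from any point of $P$ and using $(\log(2kH)/\zeta)^{O(1)}$ linear minimizations over $P$, one can find $z\in P$ such that*

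$$c\cdot z\le c\cdot z^*+1,\qquad L_i(z)\le1+\zeta\quad\text{for all }i.$$

*The procedure does not need to know $z^*$.*

*Proof.* We may assume $k\ge1$. Put $\mu=1/(8k)$. Choose an integer $q\ge3$ of order $\log(2kH)/\zeta$ with $\mu(1+\zeta)^q>2H+1$, and put $\theta=1/(4q^2)$. Define

$$\Psi(z)=c\cdot(z-z^*)+\mu\sum_iL_i(z)^q.$$

Its gradient does not depend on $z^*$. In each step, find $z^\circ\in P$ minimizing $\nabla\Psi(z)\cdot z^\circ$, and move to $z'=z+\theta(z^\circ-z)$.

Write $L_i=L_i(z)$ and $L_i(z')=(1+t_i)L_i$. Since $|t_i|\le2\theta$,

$$(1+t_i)^q\le e^{qt_i}\le1+qt_i+q^2t_i^2\le1+qt_i+\theta.$$

Using the choice of $z^\circ$ and then $L_i(z^*)\le1$, we obtain

$$\begin{aligned}\Psi(z')&\le\Psi(z)+\theta\,\nabla\Psi(z)\cdot(z^*-z)+\theta\mu\sum_iL_i^q\\&\le(1-\theta)\Psi(z)+\theta\mu\sum_iL_i^{q-1}\big(q-(q-2)L_i\big).\end{aligned}$$

For $L\ge0$, the function $L^{q-1}(q-(q-2)L)$ is largest at $L=(q-1)/(q-2)$. Its value there is $(1+1/(q-2))^{q-1}\le4$. Hence

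$$\Psi(z')-\tfrac12\le(1-\theta)\big(\Psi(z)-\tfrac12\big).$$

Initially $\Psi\le2H+(3/2)^q$. After $O((q+\log H)/\theta)$ steps, $\Psi\le1$. This gives the cost bound. It also gives $\mu L_i^q\le2H+1$, and therefore $L_i\le1+\zeta$. □

For a star with center $v$, let $P$ be defined by $w^j\in V_v$, (L1), and (L2). It is bounded, because (L1) determines the link coordinates of each $w^j$. The objective is bounded on $P$ by a short integer $H$.

Write the inequalities of (L3) as $r_i(z)\le0$. There is an integer $\rho=\tilde O(1)$ with $|r_i|\le\rho$ on $P$. Run the procedure of Lemma 5.4 with $L_i=1+r_i/(2\rho)$ and $\zeta=\delta/(2\rho)$, and return its result if it is acceptable. This takes $\tilde O(1)$ steps and has the guarantee required in section 5.2.

It remains to carry out the linear minimizations. Each separates into one problem for each $j$ and trivial problems for the variables $\lambda$. Fix $j$. A variable $\xi^j_{i,s,d}$ with $s_d\,d=0$ appears in no equation and is set separately. For every other such variable, $d=\pm\chi_t$ for an element $t$ of the link between $v$ and $K_i$. Here we use the fact that a child of a star has only one boundary link.

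Regard $s_d\,\xi^j_{i,s,d}\in[0,2s_d]$ as a copy of $t$, negated if $d=-\chi_t$. By (5.2), constraint (L1) says that $w^j_t$ is the signed sum of these copies. So add the copies to $V_v$, delete the elements of the links to the children, and fix the coordinates in $\partial K$ by equal bounds. The result is a box program with $\tilde O(|E_v|)$ elements. An initial call with zero objective finds a starting point or shows that $P$ is empty.

All numbers remain short. Integral solutions of the box programs give points whose denominators divide the product of the nonzero members of $S$, which is a short integer. Each of the $\tilde O(1)$ steps multiplies a common denominator of the iterate by $4q^2$. The capacities are powers of two and $q=\tilde O(1)$, so the gradient also has a short common denominator and short numerators. After clearing denominators, Lemma 2.1 applies.

### 5.4. Completing the construction.

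*Proof of Proposition 4.3.* Compute the tables from the bottom of the hierarchy upward. Each cluster requires $\tilde O(1)$ programs, and each node is the center of one star. The entire computation is therefore cheap.

The whole tree has an empty boundary and a single type. By Lemma 3.1, an integral optimum is a sum of units that are nonnegative on $E$. At most $\sum_eu_e\le Z$ of them are nonzero on $E$. Keep these, and pad with zero units to obtain a packing with profile $Z$ and cost $\mathrm{opt}$.

By (T1)–(T3) and (5.1), the top table contains a consistent vector $y'$ with $0\le y'\le2u$ on $E$ and $c\cdot y'\le\mathrm{opt}+200N$. Output the cheaper of $y'/2$ and zero. Its cost is at most $\mathrm{opt}/3$, because $\mathrm{opt}=0$ or $\mathrm{opt}\le-600N$.

To write $y'$ explicitly, proceed downward. On each cluster, maintain its expression as a combination of that cluster's $\tilde O(1)$ table vectors. The stored values $\xi$ give the coefficients for the children, and the stored vectors $w^j$ give the entries at the center. The solutions stored at a cluster have a short common denominator, and the height is $O(\log N)$. Thus all numbers are short, and this pass takes $\tilde O(N)$ time. □

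## 6. Region families for digital halftoning.

Theorem 4.1 allows different criteria at different scales. For example, divide the image into a grid of at least $3\times3$ square blocks, each of side at least three. Take as regions the rows and columns within each block, together with the unions of two blocks sharing a side.

The sums within one block form a circulation space, with the block total on a return arc. After negating alternate blocks in a checkerboard pattern, the block totals and their pairwise sums form the tension space of a grid with an added apex. Identifying the block totals, and padding each with a negated copy and a loop, gives a decomposition. So the family is unimodular. Both kinds of graphs are nonplanar, so its space is neither a circulation space nor a tension space. In particular, the family is not 2-laminar.

We can also allow departures from unimodularity, using the torso idea of Ganian, Ordyniak, and Ramanujan [15]. Let $X$ be a set of pixels such that the sets $R\setminus X$, $R\in\mathcal F$, form a unimodular hypergraph on $G\setminus X$. The *neighbors* of a connected component of this hypergraph are the pixels of $X$ that lie in a region meeting the component. The *torso* is the graph on $X$ that joins two pixels if they lie in a common region or are neighbors of a common component.

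COROLLARY 6.1. *If such a set $X$ and a tree decomposition of its torso of width $k$ are given, then Theorem 4.1 holds for $\mathcal F$ with an additional factor $2^{O(k)}$ in the time per image.*

*Proof.* Preprocess each component separately. For finite $p$, the $p$th power of the objective has one term for each component and one for each region contained in $X$. The pixels of $X$ on which a term depends form a clique of the torso, so they lie in one bag.

For each component, enumerate the at most $2^{k+1}$ roundings of its neighbors. Each rounding merely shifts the functions $f_R$, so we can minimize the component's term as in the proof of Theorem 4.1. The components have total size $O(n+m)$. Standard dynamic programming over the bags now finds an optimal rounding of $X$, and the stored solutions extend it to $G$. For $p=\infty$, replace sums by maxima. □

## 7. Concluding remarks.

Once the family has been preprocessed, optimal rounding for a unimodular family costs no more than minimum-cost flow, up to polylogarithmic factors. The exponent of the logarithm is large, since a table may have $|S|^{49}$ profiles, and we make no claim of practical speed. The time also depends on $\log Q$, whereas Theorem 1.1 counts arithmetic operations on real entries. For real input, truncating to multiples of $1/Q$ gives a rounding within an additive $2mn/Q$ of the optimum. It would be useful to obtain smaller tables and to remove the dependence on $Q$.

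## REFERENCES

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows*, Prentice-Hall, 1993.

[2] S. Alstrup, J. Holm, K. de Lichtenberg, and M. Thorup, *Maintaining information in fully dynamic trees with top trees*, ACM Trans. Algorithms, 1 (2005).

[3] S. Artmann, R. Weismantel, and R. Zenklusen, *A strongly polynomial algorithm for bimodular integer linear programming*, in Proc. STOC, 2017.

[4] T. Asano, N. Katoh, K. Obokata, and T. Tokuyama, *Matrix rounding under the $L_p$-discrepancy measure and its application to digital halftoning*, SIAM J. Comput., 32 (2003), pp. 1423–1435.

[5] T. Asano, T. Matsui, and T. Tokuyama, *Optimal roundings of sequences and matrices*, Nordic J. Comput., 7 (2000), pp. 241–256.

[6] J. Beck and J. Spencer, *Well-distributed 2-colorings of integers relative to long arithmetic progressions*, Acta Arith., 43 (1984).

[7] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford, *A deterministic almost-linear time algorithm for minimum-cost flow*, in Proc. FOCS, 2023.

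[8] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang, *Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances*, in Proc. STOC, 2021.

[9] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, *Maximum flow and minimum-cost flow in almost-linear time*, in Proc. FOCS, 2022.

[10] M. B. Cohen, Y. T. Lee, and Z. Song, *Solving linear programs in the current matrix multiplication time*, J. ACM, 68 (2021).

[11] M. Dinitz and G. Kortsarz, *Matroid secretary for regular and decomposable matroids*, SIAM J. Comput., 43 (2014); arXiv:1207.5146.

[12] B. Doerr, *Nonindependent randomized rounding and an application to digital halftoning*, SIAM J. Comput., 34 (2004).

[13] B. Doerr, T. Friedrich, C. Klein, and R. Osbild, *Unbiased matrix rounding*, in Proc. SWAT, 2006.

[14] M. Frank and P. Wolfe, *An algorithm for quadratic programming*, Naval Res. Logist. Quart., 3 (1956).

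[15] R. Ganian, S. Ordyniak, and M. S. Ramanujan, *Going beyond primal treewidth for (M)ILP*, in Proc. AAAI, 2017.

[16] D. S. Hochbaum and J. G. Shanthikumar, *Convex separable optimization is not much harder than linear optimization*, J. ACM, 37 (1990), pp. 843–862.

[17] A. V. Karzanov and S. T. McCormick, *Polynomial methods for separable convex optimization in unimodular linear spaces with applications*, SIAM J. Comput., 26 (1997), pp. 1245–1275.

[18] S. T. McCormick, B. Peis, R. Scheidweiler, and F. Vallentin, *A polynomial time algorithm for solving the closest vector problem in zonotopal lattices*, arXiv:2004.07574, 2020.

[19] S. A. Plotkin, D. B. Shmoys, and É. Tardos, *Fast approximation algorithms for fractional packing and covering problems*, Math. Oper. Res., 20 (1995).

[20] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[21] P. D. Seymour, *Decomposition of regular matroids*, J. Combin. Theory Ser. B, 28 (1980), pp. 305–359.

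[22] K. Truemper, *Max-flow min-cut matroids: Polynomial testing and polynomial algorithms for maximum flow and shortest routes*, Math. Oper. Res., 12 (1987).

[23] K. Truemper, *Matroid Decomposition*, revised ed., Leibniz, 1998.

[24] W. T. Tutte, *Lectures on matroids*, J. Res. Nat. Bur. Standards, 69B (1965).

[25] A. Wice, *Maximum flow and minimum-cost flow in near-linear time*, preprint, arXiv:2612.21496, 2026.
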